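# Smooth Parametrizations without Spurious Second-order Points for Convex Semi-infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the feasible set of a convex semi-infinite program can be parametrized by a manifold so that the second-order necessary conditions imply global optimality for every linear objective. We show that every normal cone of the feasible set must then be spectrahedral. For compact cone reducible sets we prove the converse, using a compact manifold on which a generalized representation condition holds and which serves all twice continuously differentiable convex objectives at once. For an $n$-dimensional polytope with largest vertex degree $\Delta$, the least dimension of the manifold lies between $\Delta$ and $\Delta+n\le2\Delta$. The necessary condition extends to twice continuously differentiable exact penalty functions that are affine in the objective. In particular, no such parametrization exists for half of a circular cone, the $q\times q$ assignment problem needs at least $(q-1)!$ variables, and $m^2/4+m$ variables suffice for the base polytope of any matroid on $m$ elements.

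**Keywords** Semi-infinite programming · Generalized representation condition · Second-order global optimality · Spectrahedral cone · Exact penalty function

**Mathematics Subject Classification** 90C26 · 90C34 · 90C46 · 52B12

## 1 Introduction

Second-order optimality conditions for semi-infinite programming (SIP) are local in nature; see Hettich and Kortanek [1] and Bonnans and Shapiro [2]. Yang [3] introduced a generalized representation condition under which they become global. It requires every value of a function to be reproduced by its gradient and Hessian at one point. Burachik, Yang and Zhou [4, Theorem 4.2] imposed this condition simultaneously on the objective and on the constraints carrying a multiplier. Together with further assumptions, it gave them an augmented Lagrange multiplier for SIP. Their example of the condition is a linear fractional function.

A condition of this kind depends on the variables in which the problem is written. It is therefore natural to ask which problems can be rewritten so that the second-order test is global, and how many variables this takes. Several successful substitutions are known. They include squared slack variables (Ding and Wright [5]), matrix factorizations (Burer and Monteiro [6], Boumal et al. [7]) and sums of squares (Legat et al. [8]). Levin, Kileel and Boumal [9] developed a general theory for deciding whether a given parametrization maps second-order points to stationary points. They listed obstructions to the existence of such parametrizations among the open directions. In differential geometry, Kuiper [10] used the Hessians of linear functions to prove that a tight immersion of a $k$-manifold spans at most $k(k+3)/2$ dimensions. For convex reformulations, the questions of existence and size were treated by Yannakakis [11] and Gouveia et al. [12], and for nondegenerate linear reformulations by Kaibel and Walter [13].

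We study both questions for smooth nonconvex reformulations of a closed convex feasible set $X$. Call a twice continuously differentiable map from a manifold onto $X$ *benign* if, for every linear objective, all second-order points are global minimizers. Our results are the following.

1. If $X$ has a benign parametrization of dimension $k$, then each normal cone of $X$ is described by linear equations and one linear matrix inequality of order at most $k$. The same holds for twice continuously differentiable exact penalty functions that are affine in the objective (Theorem 3.1).
2. If $X$ is compact and cone reducible, this is the only obstruction to existence. The manifold can be taken compact and connected, and a form of the generalized representation condition holds at all its points (Theorem 4.1).
3. If $X$ is an $n$-dimensional polytope with largest vertex degree $\Delta$, the least dimension lies between $\Delta$ and $\Delta+n$, whatever the numbers of vertices and facets (Theorem 4.2).

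The necessary condition is elementary, and the main work lies in the constructions. The standard substitutions do not provide them. Squared slack variables give a singular set when the constraints are degenerate. Squared convex coefficients use one variable for each vertex. We instead let a small family of feasible points move with $x$ and require $x$ to be their barycenter. For polytopes, a connectivity argument shows that $\Delta$ moving points can supply all the directions in which one can leave a face.

Section 2 contains the definitions and four lemmas. Necessary conditions and examples are given in Sect. 3, and the constructions in Sect. 4. Section 5 closes with open questions.

## 2 Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,\omega)\le0,\ \omega\in\Omega, \tag{SIP}$$

where each $g(\cdot,\omega):\mathbb R^n\to\mathbb R$ is convex. Its feasible set $X$ is closed and convex, and every closed convex set arises in this way. Passing to the affine hull, we assume throughout that $\operatorname{int}X\neq\emptyset$ and $n\ge1$. For $x\in X$, let

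$$K(x):=\{c\in\mathbb R^n:\langle c,x'-x\rangle\ge0\ \ \forall x'\in X\}.$$

This is the negative of the normal cone at $x$. We write $\mathbb S^s$ for the symmetric matrices of order $s$ and $\mathbb S^s_+$ for the positive semidefinite ones. "Smooth" means $C^\infty$. Manifolds are smooth, finite dimensional and without boundary.

### 2.1 Parametrizations and Generalized Representations

Let $h$ be a $C^2$ function on a manifold $M$. A point $y$ is a *second-order point* of $h$ if $\nabla h(y)=0$ and $\nabla^2h(y)\succeq0$ in local coordinates. It is *spurious* if it is not a global minimizer.

**Definition 2.1** A *parametrization* of $X$ is a $C^2$ map $\varphi:M\to\mathbb R^n$ with $\varphi(M)=X$. Its dimension is that of $M$, and it is called compact or connected if $M$ is. It is *benign* if no function $\langle c,\varphi(\cdot)\rangle$, $c\in\mathbb R^n$, has a spurious second-order point.

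For $y\in M$, define in local coordinates

$$\mathcal A(y):=\{D\varphi(y)\xi+\tfrac12D^2\varphi(y)[\eta,\eta]:\ D\varphi(y)\eta=0\}.$$

Equivalently, $d\in\mathcal A(y)$ if and only if there is a smooth curve $\gamma$ with $\gamma(0)=y$ and

$$\varphi(\gamma(t))=\varphi(y)+t^2d+o(t^2). \tag{1}$$

Thus $\mathcal A(y)$ is a cone and does not depend on the coordinates. This set and part (i) of Lemma 2.1 below come from [9].

**Definition 2.2** A $C^2$ map $\varphi:M\to X$ has the *representation property* if

$$x'-\varphi(y)\in\mathcal A(y),\qquad\forall y\in M,\ x'\in\operatorname{int}X. \tag{2}$$

*Remark 2.1* Suppose that the generalized representation condition of [3, 4] holds on $M=\mathbb R^k$ at every point, with a common $\eta$ for all components of $\varphi$. It then reads

$$\varphi(y')=\varphi(y)+D\varphi(y)(y'-y)+\tfrac12D^2\varphi(y)[\eta,\eta].$$

This excludes spurious second-order points of $\langle c,\varphi\rangle$, so the results of Sect. 3 apply to it. Property (2) is a coordinate-free variant. The vector $y'-y$ is replaced by a free vector $\xi$, as in invexity [14], and only interior points have to be represented. The added requirement $D\varphi(y)\eta=0$ takes care of nonlinear objectives.

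**Lemma 2.1** *Let $\varphi:M\to X$ have the representation property.*

*(i) If $f$ is $C^2$ and $y$ is a second-order point of $f\circ\varphi$, then $x=\varphi(y)$ satisfies $\nabla f(x)\in K(x)$. If $f$ is also convex, then $x$ solves (SIP).*

*(ii) If $M$ is compact, then $\varphi$ maps each connected component of $M$ onto $X$.*

*Proof* (i) Let $x'\in\operatorname{int}X$ and take a curve (1) with $d=x'-x$. Then

$$f(\varphi(\gamma(t)))=f(x)+t^2\langle\nabla f(x),x'-x\rangle+o(t^2).$$

The coefficient of $t^2$ is nonnegative because $y$ is a second-order point. The claim follows since $\operatorname{int}X$ is dense in $X$.

(ii) For $x'\in X$, minimize $\|\varphi(\cdot)-x'\|^2$ over the component and apply (i). □

Let $\kappa(X)$ be the least dimension of a benign parametrization. Let $\kappa^*(X)$ be the least dimension of a smooth, compact, connected parametrization with the representation property. Each is $+\infty$ if there is no such parametrization. By Lemma 2.1, $\kappa(X)\le\kappa^*(X)$.

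### 2.2 Spectrahedral Cones

A cone is *spectrahedral* if it equals $\{c\in L:A(c)\succeq0\}$ for a linear subspace $L$ and a linear map $A:L\to\mathbb S^s$. No auxiliary variables are allowed. The least such $s\ge0$ is its *order*.

**Lemma 2.2** *Let $A:L_0\to\mathbb S^k$ be linear, let $B\in\mathbb S^k_+$, and put*

$$Q:=\{c\in L_0:A(c)+rB\succeq0\text{ for some }r\ge0\},\qquad L:=\operatorname{span}Q.$$

*There are $s\le k$, a linear map $\tilde A:L\to\mathbb S^s$ and $c_0\in L$ such that $\tilde A(c_0)\succ0$ and $\operatorname{cl}Q=\{c\in L:\tilde A(c)\succeq0\}$.*

*Proof* The set $Q$ is a convex cone. Take $c_0$ in its relative interior. The form $A(c_0)$ is positive semidefinite on $\ker B$, so

$$E:=\{\eta\in\ker B:\eta^\top A(c_0)\eta=0\}$$

is a subspace. For $\eta\in E$, the linear function $c\mapsto\eta^\top A(c)\eta$ is nonnegative on $Q$ and vanishes at $c_0$. Hence it vanishes on $Q$. If $A(c)+rB\succeq0$, it follows that $(A(c)+rB)\eta=0$. Thus $A(c)\eta=0$ for all $c\in Q$, and so for all $c\in L$.

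Let $\tilde A(c)$ be the form $A(c)$ restricted to $\ker B\cap E^\perp$. Then $\tilde A(c_0)\succ0$, and $\tilde A\succeq0$ on $\operatorname{cl}Q$. Conversely, let $c\in L$, $\tilde A(c)\succeq0$ and $\varepsilon>0$. Then $\tilde A(c+\varepsilon c_0)\succ0$. By Finsler's lemma, $A(c+\varepsilon c_0)+rB$ is positive definite on $E^\perp$ for large $r$. It also annihilates $E$. Hence $c+\varepsilon c_0\in Q$. □

With $B=0$, the lemma gives the familiar fact that a spectrahedral cone has a strictly feasible description of least order; see [15]. The next lemma is the factorization of [6] in the form we need.

**Lemma 2.3** *Let $T\subset\mathbb R^n$ be a closed convex cone with dual cone $\{c\in L:A(c)\succeq0\}$, where $A:L\to\mathbb S^s$ and $A(c_0)\succ0$ for some $c_0\in L$. Let $A^*:\mathbb S^s\to L$ be the adjoint, and put*

$$q(v,U):=v+A^*(UU^\top),\qquad v\in L^\perp,\ U\in\mathbb R^{s\times2s}.$$

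*Then $q$ is proper, vanishes only at the origin, and has range $T$. For each $(v,U)$ and $z'\in T$, there is a smooth curve through $(v,U)$ along which $q$ equals $(1-t^2)q(v,U)+t^2z'$.*

*Proof* For some $\delta>0$ we have $\langle c_0,A^*W\rangle\ge\delta\operatorname{tr}W$ on $\mathbb S^s_+$. Thus $q$ is proper and vanishes only at the origin. Its range $L^\perp+A^*(\mathbb S_+^s)$ is therefore a closed convex cone. This cone has the same dual as $T$, so it equals $T$.

Write $z'=v'+A^*W'$ with $W'\succeq0$. Since $\dim\ker U\ge s$, there is $V$ with $UV^\top=0$ and $VV^\top=W'$. The required curve is $\big((1-t^2)v+t^2v',\ \sqrt{1-t^2}\,U+tV\big)$. □

### 2.3 Barycentric Equations

The manifolds in Sect. 4 are obtained from the following lemma.

**Lemma 2.4** *Let $O\subset\mathbb R^n$ be open and let $Y$ be a manifold. For $\alpha$ in a finite set $I$, let $\rho_\alpha:O\to\mathbb R_+$, $a_\alpha:Y\to\mathbb R^n$ and $m_\alpha:Y\to\mathbb R_+$ be smooth, with $\sum_\alpha\rho_\alpha(x)m_\alpha(y)>0$ on $O\times Y$. For $\nu\in(1,2)^I$, put*

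$$\Phi(x,y):=\sum_{\alpha\in I}\nu_\alpha\rho_\alpha(x)\big(a_\alpha(y)-m_\alpha(y)x\big),\qquad M:=\Phi^{-1}(0),\qquad\varphi(x,y):=x.$$

*For almost every $\nu$, the following statements hold.*

*(i) $M$ is empty or a manifold of dimension $\dim Y$.*

*(ii) If $(x,y)\in M$ and $y(t)$ is a smooth curve with $y(0)=y$ and $\Phi(x+t^2d,y(t))=O(t^3)$, then $d\in\mathcal A(x,y)$ for the map $\varphi:M\to\mathbb R^n$.*

*Proof* Write $\Psi_\alpha=a_\alpha(y)-m_\alpha(y)x$. Then

$$D_x\Phi\,d=\sum_\alpha\nu_\alpha\langle\nabla\rho_\alpha,d\rangle\Psi_\alpha-\Big(\sum_\alpha\nu_\alpha\rho_\alpha m_\alpha\Big)d. \tag{3}$$

Since $\rho_\alpha\ge0$, its gradient vanishes wherever $\rho_\alpha$ does. The first sum in (3) is therefore a linear combination of the vectors $\partial\Phi/\partial\nu_\alpha=\rho_\alpha\Psi_\alpha$. Hence $\Phi$ is a submersion as a function of $(x,y,\nu)$. By the parametric form of Sard's theorem [16, Chap. 3], $0$ is a regular value in $(x,y)$ for almost every $\nu$. This proves (i).

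For (ii), choose local coordinates on $O\times Y$ whose first $n$ members are the components of $\Phi$. Set these coordinates to zero along the given curve. This produces a smooth curve in $M$ that differs from the given one by $O(t^3)$. □

In applications we absorb $\nu_\alpha$ into $\rho_\alpha$. We call $\alpha$ *active* at $x$ if $\rho_\alpha(x)>0$.

## 3 Necessary Conditions for Benign Parametrizations

We allow a penalty term in this section, and we do not require $\varphi$ to take its values in $X$.

**Definition 3.1** Let $\varphi:M\to\mathbb R^n$ and $\psi:M\to\mathbb R_+$ be $C^2$. The pair $(\varphi,\psi)$ is *exact for* $c\in\mathbb R^n$ if, for all sufficiently large $r$, the function $\langle c,\varphi\rangle+r\psi$ has infimum $\inf_{x\in X}\langle c,x\rangle$ and has no spurious second-order point.

The threshold for $r$ may depend on $c$. A parametrization $\varphi$ is benign if and only if $(\varphi,0)$ is exact for every $c$.

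**Theorem 3.1** *Let $\dim M=k$, and let $y^*\in M$ satisfy $\psi(y^*)=0$ and $x^*:=\varphi(y^*)\in X$. Assume that either*

*(a) $(\varphi,\psi)$ is exact for every $c$, or*

*(b) $(\varphi,\psi)$ is exact for almost every $c$, and $\operatorname{int}K(x^*)\ne\emptyset$.*

*Then $K(x^*)$ is spectrahedral of order at most $k$.*

*Proof* As $y^*$ minimizes $\psi$, we have $\nabla\psi(y^*)=0$ and $B:=\nabla^2\psi(y^*)\succeq0$. Let $L_0:=\ker D\varphi(y^*)^\top$ and $A(c):=\nabla^2\langle c,\varphi\rangle(y^*)$. The cone $Q$ of Lemma 2.2 consists of those $c$ for which $y^*$ is a second-order point of $\langle c,\varphi\rangle+r\psi$ for all large $r$.

Suppose that the pair is exact for $c$. Then $c\in Q$ if and only if $y^*$ is a global minimizer for all large $r$. The value at $y^*$ is $\langle c,x^*\rangle$, so this happens if and only if $c\in K(x^*)$.

In case (a), it follows that $Q=K(x^*)$. In case (b), the two convex sets differ by a null set. Both then have interior points, and their closures agree. Lemma 2.2 completes the proof. □

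**Corollary 3.1** *A closed convex cone with nonempty interior has a benign parametrization if and only if its dual cone is spectrahedral.*

*Proof* Necessity is Theorem 3.1 at $x^*=0$. Sufficiency follows from Lemmas 2.1–2.3. □

**Corollary 3.2** *Let $X$ be a polytope, and let $x^*$ be a vertex lying on $\Delta$ edges. If $(\varphi,\psi)$ is exact for almost every $c$ and $x^*\in\varphi(\psi^{-1}(0))$, then $\dim M\ge\Delta$.*

*Proof* The cone $K(x^*)$ has nonempty interior and $\Delta$ facets. By Theorem 3.1 and Lemma 2.2, it equals $\{c:\tilde A(c)\succeq0\}$, where $\tilde A$ has order $s\le\dim M$ and $\tilde A(c_0)\succ0$. We use the standard degree argument (cf. [17]). The polynomial $\det\tilde A$ is nonzero, has degree $s$, and vanishes on the boundary of $K(x^*)$. It is therefore divisible by $\Delta$ pairwise nonproportional linear forms, and $s\ge\Delta$. □

*Example 3.1* Let $X\subset\mathbb R^3$ be given by

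$$x_1\cos\omega+x_2\sin\omega\le x_3\quad(\omega\in[0,2\pi]),\qquad x_2\ge0,\qquad x_3\le1.$$

This is half of a truncated circular cone, and

$$K(0)=\Big\{c:\ c_3\ge\sqrt{c_1^2+\min\{c_2,0\}^2}\Big\}.$$

The ray through $(1,0,1)$ is a face of $K(0)$. It is not exposed, because the only supporting plane containing it is $c_1=c_3$, which also contains $(1,1,1)$. All faces of a spectrahedron are exposed [15]. Hence $X$ has no benign parametrization of any dimension. By Theorem 3.1(b), discarding a null set of objectives does not help.

*Example 3.2* Let $X$ be the cone of forms of degree $2d$ in $m$ variables that are nonnegative on the unit sphere $\Omega$. In Hilbert's cases, namely $m\le2$, $d=1$ and $(m,2d)=(3,4)$, these forms are the sums of squares and the dual cone is spectrahedral. In all other cases, Scheiderer [18] proved that $X$ is not a linear image of a spectrahedron. By Lemma 2.3, its dual is then not spectrahedral. So $X$ has a benign parametrization exactly in Hilbert's cases.

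*Example 3.3* Let $X=\{x\ge0:Ex=b\}$ be the polytope of doubly stochastic $q\times q$ matrices, $q\ge2$. The neighbors of the identity are the permutations with exactly one nontrivial cycle [19]. Every pair as in Corollary 3.2 therefore needs at least

$$\sum_{j=2}^q\binom qj(j-1)!\ \ge\ (q-1)!$$

variables.

In contrast, let $\lambda$ be a Lagrange multiplier of the equations for the objective $c$, and let $y\circ y$ be the entrywise square of $y$. The augmented Lagrangian

$$\langle c,y\circ y\rangle+\langle\lambda,E(y\circ y)-b\rangle+r\|E(y\circ y)-b\|^2$$

has $q^2$ variables and, by linear programming duality, the correct minimum. It has no spurious second-order point, by Lemma 2.1 applied to the orthant. Thus a multiplier that depends on $c$ reduces the dimension from factorial to quadratic. Theorem 3.1 does not cover reformulations that depend nonlinearly on $c$.

For the assignment problem, the spurious points already occur for small integer costs and are far from optimal.

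**Theorem 3.2** *Let $\varphi$ be a parametrization of dimension $k<e^{m/8}$ of the doubly stochastic matrices of order $3m$, and let $\varphi(y^*)$ be the identity. There is a cost matrix $C$ with entries in $\{-1,0,3,m\}$ for which $y^*$ is a second-order point of $\langle C,\varphi\rangle$ with value $0$, while the minimum is at most $-m$.*

*Proof* Name the indices $a_i,b_i^+,b_i^-$, where $i\in\mathbb Z/m$. Let $C_0$ have entry $0$ on the diagonal and at $(b_i^\pm,a_{i+1})$, entry $1$ at $(a_i,b_i^\pm)$, and entry $m$ elsewhere. For $i=1,\dots,m$, let $C_i$ have entries $\pm1$ at $(a_i,b_i^\pm)$ and zeros elsewhere.

The matrix $C_0\pm mC_i$ has at most one negative entry, equal to $1-m$. A nontrivial cycle either uses an entry $m$ or passes through all the $a_j$ along the listed arcs. In both cases its cost is nonnegative. Hence $y^*$ minimizes $\langle C_0\pm mC_i,\varphi\rangle$.

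It follows that all the functions $\langle C_i,\varphi\rangle$, $0\le i\le m$, have zero gradient at $y^*$. Their Hessians satisfy $H_0\pm mH_i\succeq0$ for $i\ge1$, so $\ker H_0\subset\ker H_i$. If $H_0=0$, any choice of signs below will do. Otherwise, we remove this kernel and change basis so that $H_0=I$ and $\|H_i\|\le1/m$.

For signs $\varepsilon_i$, put $C=C_0+2\sum_{i\ge1}\varepsilon_iC_i$. This matrix has the stated entries and a cycle of cost $-m$. For independent uniform signs and symmetric matrices $S_i$ of order at most $k$, the matrix Rademacher inequality [20, Theorem 4.1] states that

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i\varepsilon_iS_i\Big)\ge1\Big)\le k\,e^{-1/(2v)}\qquad\text{whenever }\Big\|\sum_iS_i^2\Big\|\le v.$$

Take $S_i=-2H_i$ and $v=4/m$. The bound is $ke^{-m/8}<1$. So some choice of signs gives $I+2\sum_i\varepsilon_iH_i\succ0$. □

## 4 Sufficient Conditions for Benign Parametrizations

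We first show that local parametrizations can be joined. No regularity of $X$ is needed for this step.

**Proposition 4.1** *Let $X$ be compact and covered by finitely many open balls $B_i$ with centers in $X$. Assume that each $X\cap\operatorname{cl}B_i$ has a smooth compact parametrization $\varphi_i:Y_i\to\mathbb R^n$ with the representation property. Then $\kappa^*(X)<\infty$. If all $Y_i$ are diffeomorphic to one manifold of dimension $\ell$, then $\kappa^*(X)\le(n+1)\ell$.*

*Proof* Choose finitely many smooth functions $\rho_\alpha\ge0$, each compactly supported in some ball $B_{i(\alpha)}$, whose sum is positive on $X$. Color the indices so that indices of one color have disjoint supports and the same manifold $Y_{i(\alpha)}$. In general, each index can be given its own color.

If all $Y_i$ agree, $n+1$ colors suffice. Take a fine triangulation of a neighborhood of $X$, and support the $\rho_\alpha$ in the open vertex stars of its barycentric subdivision. Color each barycenter by the dimension of its simplex.

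Let $Y$ be the product of the manifolds belonging to the colors. Write $y_\alpha$ for the component of $y\in Y$ with the color of $\alpha$, and put $\varphi_\alpha=\varphi_{i(\alpha)}$. Apply Lemma 2.4 on $O=\{\sum_\alpha\rho_\alpha>0\}$ to

$$\Phi(x,y)=\sum_\alpha\rho_\alpha(x)\big(\varphi_\alpha(y_\alpha)-x\big).$$

On $M=\Phi^{-1}(0)$, the point $x$ is a convex combination of points of $X$. Thus $M$ is a closed subset of $X\times Y$ and is compact. The indices active at a given $x\in X$ have distinct colors, so we can arrange $\varphi_\alpha(y_\alpha)=x$ for all of them. Hence $M\ne\emptyset$.

Let $(x,y)\in M$, $x'\in\operatorname{int}X$ and $d=x'-x$. For active $\alpha$, put

$$\lambda_\alpha:=\Lambda+\frac{\langle\nabla\rho_\alpha(x),d\rangle}{\rho_\alpha(x)}.$$

For large $\Lambda$, we have $\lambda_\alpha\ge1$ and $x+d/\lambda_\alpha\in\operatorname{int}X\cap B_{i(\alpha)}$. The representation property of $\varphi_\alpha$ then gives a smooth curve with

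$$\varphi_\alpha(y_\alpha(t))=\varphi_\alpha(y_\alpha)+t^2\big[\lambda_\alpha(x-\varphi_\alpha(y_\alpha))+d\big]+O(t^3).$$

Keep the other components of $y$ fixed. For inactive $\alpha$, we have $\rho_\alpha(x+t^2d)=O(t^4)$. Therefore

$$\begin{aligned}\Phi(x+t^2d,y(t))&=t^2\sum_{\alpha\text{ active}}\big(\langle\nabla\rho_\alpha(x),d\rangle-\lambda_\alpha\rho_\alpha(x)\big)\big(\varphi_\alpha(y_\alpha)-x\big)+O(t^3)\\&=-t^2\Lambda\,\Phi(x,y)+O(t^3)=O(t^3).\end{aligned}$$

Lemma 2.4(ii) gives $d\in\mathcal A(x,y)$. By Lemma 2.1(ii), any connected component of $M$ is a parametrization of the required kind. □

The next definition is the smooth version of cone reducibility; see [2, Sect. 3.4.4].

**Definition 4.1** The set $X$ is *cone reducible* if, for every $x_0\in X$, there are a closed convex cone $T$ and a smooth diffeomorphism $\chi$ from a neighborhood of $0$ onto a neighborhood of $x_0$, with $\chi(0)=x_0$, such that $\chi(z)\in X$ if and only if $z\in T$.

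Polyhedra, second-order cones and positive semidefinite cones are cone reducible. So are convex SIP feasible sets that reduce locally to finitely many smooth inequalities with independent active gradients.

**Theorem 4.1** *Let $X$ be compact, convex and cone reducible. The following statements are equivalent.*

*(a) $X$ has a benign parametrization.*

*(b) $K(x)$ is spectrahedral for every $x\in X$.*

*(c) $X$ has a smooth, compact, connected parametrization with the representation property.*

*In this situation, the orders of the cones $K(x)$ have a finite maximum $s$, and*

$$s\le\kappa(X)\le\kappa^*(X)\le(n+1)(n+2s^2).$$

*Proof* Lemma 2.1 shows that (c) implies (a). Theorem 3.1 shows that (a) implies (b) and that $s\le\kappa(X)$. Assume (b).

*Step I* We construct a sphere lying over a small ball. Fix $x_0\in X$, with $T$ and $\chi$ as in Definition 4.1. The tangent cone of $X$ at $x_0$ is $D\chi(0)T$. So the dual of $T$ is linearly isomorphic to $K(x_0)$. Let $s_0$ be its order, and let $q$ be the map of Lemma 2.3.

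Shrink the domain of $\chi$ to a ball centered at $0$ on which

$$\langle\chi(z)-x_0,D\chi(z)z\rangle>0\qquad\text{for }z\neq0. \tag{4}$$

Let $B$ be an open ball with center $x_0$ and radius $\delta$ whose closure lies in the range of $\chi$. For $j\ge1$ and $w\in\mathbb R^j$, define

$$h(v,U,w):=\|\chi(q(v,U))-x_0\|^2+\|w\|^2,\qquad Y:=h^{-1}(\delta^2).$$

Consider the orbit $\tau\mapsto(\tau^2v,\tau U,\tau^2w)$, $\tau>0$, of a nonzero point. Along it, $q$ is multiplied by $\tau^2$. The function $h$ tends to $0$ as $\tau\to0$, and by (4) it has positive derivative in $\tau$ wherever it is defined. It exceeds $\delta^2$ somewhere on the orbit, because $\chi^{-1}(\operatorname{cl}B)$ is compact and $q$ vanishes only at the origin.

Each orbit therefore meets $Y$ exactly once, and transversally. The same is true of the unit sphere. Hence $Y$ is diffeomorphic to a sphere. By the choice of $j$, its dimension can be any integer at least $n+2s_0^2$.

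*Step II* We verify the representation property of $\chi\circ q:Y\to X\cap\operatorname{cl}B$. Let $(v,U,w)\in Y$, $z=q(v,U)$ and $x=\chi(z)$. Let $x'\in\operatorname{int}X\cap B$ and $d=x'-x$.

The vector $d$ is interior to the tangent cone of $X$ at $x$. Thus $D\chi(z)^{-1}d$ is interior to the tangent cone of $T$ at $z$, and so is a positive multiple of $z'-z$ for some $z'\in T$. By Lemma 2.3, there is a smooth curve $(v(t),U(t))$ through $(v,U)$ with

$$x(t):=\chi(q(v(t),U(t)))=x+t^2d+O(t^4).$$

If $w\ne0$, we rescale $w$ smoothly to remain in $Y$. If $w=0$, then $x\in\partial B$ and

$$\delta^2-\|x(t)-x_0\|^2=t^2(\beta+O(t^2)),\qquad\beta=-2\langle x-x_0,d\rangle>0.$$

This function has a smooth square root, which we take as the first component of $w(t)$. So (2) holds. By Lemma 2.1(ii), the map is onto.

Finally, cover $X$ by finitely many such balls. Let $s_1$ be the largest order at their centers, and give all the spheres dimension $n+2s_1^2$. Proposition 4.1 yields (c) and, since $s_1\le s$, the upper bound. □

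For polytopes we can determine the dimension within a factor of two. We need a connectivity lemma. It is a geometric form of the connectivity of the complexes $\operatorname{Hom}(K_r,K_m)$ of Babson and Kozlov [21], and we include a short proof. Recall that a space is $l$-connected if every continuous map into it from a sphere of dimension at most $l$ extends to the ball. Being $(-1)$-connected means being nonempty.

**Lemma 4.1** *Let $D_1,\dots,D_r$ be pairwise disjoint nonempty polytopes in a polytope $X$, and let $m\ge r$. Then*

$$R:=\{(p_1,\dots,p_m)\in X^m:\ \text{each }D_a\text{ contains some }p_j\}$$

*is $(m-r-1)$-connected.*

*Proof* If $r=0$, then $R$ is convex. If $m=r$, then $R$ is nonempty. Let $m>r\ge1$ and use induction on $m$.

Let $R'$ be the set of $(m-1)$-tuples meeting all the sets. Let $R'_a\supset R'$ be the set of $(m-1)$-tuples meeting all of them except possibly $D_a$. Then $R$ is the union of the compact polyhedra

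$$Z_a:=(R'\times X)\cup(R'_a\times D_a),\qquad a=1,\dots,r.$$

Moving the last coordinate linearly to a point of $D_a$ deformation retracts $Z_a$ onto a copy of $R'_a$. So $Z_a$ is $(m-r-1)$-connected. For $a\ge2$, the intersection of $Z_a$ with $Z_1\cup\dots\cup Z_{a-1}$ is $R'\times X$, which is $(m-r-2)$-connected. The union of two $l$-connected polyhedra with $(l-1)$-connected intersection is $l$-connected [22, Lemma 10.3]. This proves the lemma. □

From now on, $X$ is an $n$-dimensional polytope with largest vertex degree $\Delta$. Faces are nonempty, and $X$ itself is a face. For a face $F$, let $L_F$ be the linear space parallel to $F$, and fix a point $x_F\in F$. Let $\operatorname{Cov}(F)$ be the set of faces $H\supset F$ with $\dim H=\dim F+1$. For such an $H$, let $D_{F,H}$ be the convex hull of the vertices of $H$ that are not in $F$. Define

$$R_F:=\{p\in X^\Delta:\ \text{each }D_{F,H},\ H\in\operatorname{Cov}(F),\text{ contains some }p_j\}.$$

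Modulo $L_F$, the cone generated by $X-x_F$ is pointed, and its extreme rays correspond to the members of $\operatorname{Cov}(F)$. So if $p\in R_F$ and $p_{j(H)}\in D_{F,H}$, then

$$X-x_F\subset L_F+\sum_{H\in\operatorname{Cov}(F)}\mathbb R_+\,(p_{j(H)}-x_F). \tag{5}$$

**Lemma 4.2** *There are a finite set $\mathcal Z\subset X^\Delta$, smooth functions $\theta_z:\mathbb R^n\to\mathbb R_+$ for $z\in\mathcal Z$, and open sets $O_F\supset F$ with the following property. For every face $F$ and every $x\in O_F$, the set $\{z:\theta_z(x)>0\}$ is nonempty and its convex hull lies in $R_F$.*

*Proof* Fix a vertex of $F$. At least $\dim F$ of its edges lie in $F$. Each $H\in\operatorname{Cov}(F)$ contains a further edge at this vertex, and distinct members of $\operatorname{Cov}(F)$ meet only in $F$. Hence

$$|\operatorname{Cov}(F)|\le\Delta-\dim F.$$

The sets $D_{F,H}\subset H\setminus F$ are pairwise disjoint. By Lemma 4.1, $R_F$ is $(\dim F-1)$-connected.

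Next, $F\subset G$ implies $R_F\subset R_G$. Indeed, let $H\in\operatorname{Cov}(G)$. The members of $\operatorname{Cov}(F)$ contained in $H$ affinely span $H$, so one of them, say $F'$, is not contained in $G$. Then $F'\cap G=F$, and thus $D_{F,F'}\subset D_{G,H}$.

These two facts let us construct, by induction on the dimension of the faces, a continuous map $p^0:X\to X^\Delta$ with $p^0(F)\subset R_F$ for all $F$. At each step the relative boundary of $F$, a sphere of dimension $\dim F-1$, has already been mapped into $R_F$. The map then extends over $F$.

Triangulate $X^\Delta$ so that every $R_F$ is a subcomplex, and let $\mathcal Z$ be the vertex set. The preimages under $p^0$ of the open vertex stars form a relatively open cover of $X$. Choose smooth compactly supported functions $\theta_z\ge0$, with positive sum on $X$, such that $p^0$ maps $X\cap\operatorname{supp}\theta_z$ into the open star of $z$.

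Let $x_0\in F$. For $x$ close to $x_0$, the inequality $\theta_z(x)>0$ forces $x_0\in\operatorname{supp}\theta_z$. Then $z$ is a vertex of the smallest simplex containing $p^0(x_0)$. That simplex lies in $R_F$. We take for $O_F$ the union of such neighborhoods of the points $x_0\in F$. □

**Theorem 4.2** *Let $X$ be an $n$-dimensional polytope with largest vertex degree $\Delta$. Then*

$$\Delta\le\kappa(X)\le\kappa^*(X)\le\Delta+n\le2\Delta.$$

*The parametrization of dimension $\Delta+n$ can be chosen so that (2) holds for all $x'\in X$.*

*Proof* The first inequality is Corollary 3.2, and the last holds because every vertex has degree at least $n$. We construct the parametrization in four steps. By a *facet function* we mean an affine function that is nonnegative on $X$ and whose zero set in $X$ is a facet.

*Step I* We attach a weight to each face. For each face $F$, choose an affine function $\ell_F$ that vanishes on $F$ and is at least $1$ at all vertices outside $F$. We claim that there are smooth compactly supported functions $\rho_F\ge0$, with positive sum on $X$, such that

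(i) $\operatorname{supp}\rho_F\subset O_F\cap\{\ell_F<1/2\}$;

(ii) every facet function that does not vanish identically on $F$ is positive on $\operatorname{supp}\rho_F$;

(iii) the supports of $\rho_F$ and $\rho_{F'}$ are disjoint unless one face contains the other.

Treat the faces in order of nondecreasing dimension. Remove from $F$ the sets $\{\rho_{F'}>0\}$ for its proper faces $F'$. What remains is a compact subset of the relative interior of $F$. Choose $\rho_F$ positive there and supported in a small neighborhood of it. This gives (i) and (ii). If an earlier face $F'$ is not contained in $F$, then some facet contains $F$ but not $F'$. By (ii), $F$ misses $\operatorname{supp}\rho_{F'}$. So (iii) can also be arranged.

Let $\Pi_F$ be the orthogonal projection onto the affine hull of $F$. For $u\in\mathbb R^n$ and $\sigma\in\mathbb R^\Delta_+$, define

$$\Phi(x,u,\sigma):=\sum_F\rho_F(x)(\Pi_Fu-x)+\sum_{z\in\mathcal Z}\theta_z(x)\sum_{j=1}^\Delta\sigma_j(z_j-x). \tag{6}$$

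Put $\rho:=\sum_F\rho_F$, $\theta:=\sum_z\theta_z$ and $O:=\{\rho>0,\ \theta>0\}\supset X$. On $O$, let $p(x):=\sum_z\theta_z(x)z/\theta(x)$. The second sum in (6) equals $\theta\sum_j\sigma_j(p_j-x)$. By Lemma 4.2 and (i), $p(x)\in R_F$ whenever $F$ is active at $x$. All these properties persist when the $\rho_F$ and $\theta_z$ are multiplied by constants in $(1,2)$.

*Step II* We show that there is $\bar R>0$, independent of those constants, such that every $x\in X$ admits $(u^\circ,\sigma^\circ)$ with

$$\Phi(x,u^\circ,\sigma^\circ)=0,\qquad\sigma^\circ\ge0,\qquad\|u^\circ\|^2+\sum_j\sigma^\circ_j<\bar R^2. \tag{7}$$

Let $F$ be active at $x$. By (5), there are $\beta_j\ge0$, supported on the indices $j(H)$, with

$$x-x_F\equiv\sum_j\beta_j(p_j-x_F)\pmod{L_F}.$$

Since $\ell_F\ge1$ on each $D_{F,H}$, we have $\sum_j\beta_j\le\ell_F(x)<1/2$. Put $\beta^F_j:=\beta_j/(1-\sum_i\beta_i)$. Then $\sum_j\beta_j^F\le1$, and

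$$b_F:=x-\sum_j\beta^F_j(p_j-x)$$

lies in the affine hull of $F$, within distance $\operatorname{diam}X$ of $x$. With $\sigma_j^\circ:=\theta^{-1}\sum_F\rho_F\beta_j^F$, we obtain

$$\Phi(x,u,\sigma^\circ)=\sum_{F\text{ active}}\rho_F(x)(\Pi_Fu-b_F). \tag{8}$$

By (iii), the active faces form a chain $F_0\subset\dots\subset F_l$. Temporarily put the origin at $x_{F_0}$. Let $E_0=L_{F_0}$, and let $E_i=L_{F_i}\cap L_{F_{i-1}}^\perp$ for $i\ge1$. Choose $u^\circ\in L_{F_l}$ whose $E_i$-component is the weighted mean of the $E_i$-components of $b_{F_i},\dots,b_{F_l}$, with weights $\rho_{F_i}(x),\dots,\rho_{F_l}(x)$. Then (8) vanishes.

Each of these components has norm at most $2\operatorname{diam}X$. Also $\sum_j\sigma^\circ_j\le\rho(x)/\theta(x)$, which is bounded on $X$ uniformly in the constants. This proves (7).

*Step III* We define the manifold. Let

$$Y:=\{(u,\zeta,w)\in\mathbb R^n\times\mathbb R^\Delta\times\mathbb R:\ \|u\|^2+\|\zeta\|^2+w^2=\bar R^2\},$$

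and substitute $\sigma_j=\zeta_j^2$ in (6). Lemma 2.4 applies. For a suitable choice of the constants, the zero set $M\subset O\times Y$ is a manifold of dimension $\Delta+n$. It is nonempty by (7).

On $M$, the point $x$ is a convex combination of points $\Pi_Fu$, with $F$ active, and points $z_j\in X$. Suppose that a facet function $\ell$ satisfies $\ell(x)<0$. By (ii), $\ell$ vanishes on every active face, so $\ell(\Pi_Fu)=0$ for these faces. As $\ell(z_j)\ge0$, we get $\ell(x)\ge0$, a contradiction. Thus $M$ is a closed subset of $X\times Y$, and it is compact.

*Step IV* We verify (2). Fix a point $(x,u,\zeta,w)\in M$, a point $x'\in X$, and $d=x'-x$. Let $G$ be the face containing $x$ in its relative interior.

By (ii), every active face lies in $G$, so $\Pi_Fu-x\in L_G$ for active $F$. Apply the facet functions vanishing on $G$ to the convex combination in Step III. This shows that $z_j\in G$ whenever $\theta_z(x)\sigma_j>0$. Formula (3) now gives

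$$-D_x\Phi\,d\in\Big(\rho+\theta\sum_j\sigma_j\Big)d+L_G\subset\operatorname{cone}(X-x). \tag{9}$$

Consider the convex cone

$$\mathcal K:=\Big\{D_u\Phi\,u'+\theta\sum_j\sigma'_j(p_j-x):\ u'\in\mathbb R^n,\ \sigma'\in\mathbb R^\Delta,\ \sigma'_j\ge0\text{ whenever }\sigma_j=0\Big\}.$$

Let $F$ be the largest active face. The map $D_u\Phi$ is a positive combination of orthogonal projections onto nested subspaces, so its range is $L_F$. Hence $\mathcal K$ contains $L_F$ and all the vectors $p_j-x$. The equation $\Phi=0$ gives

$$\theta\sum_j\sigma_j(p_j-x)\equiv\rho\,(x-x_F)\pmod{L_F}.$$

Taking $\sigma'=\pm\sigma$, we find $\pm(x-x_F)\in\mathcal K$. Thus $p_j-x_F\in\mathcal K$ for every $j$. By (5), $X-x_F\subset\mathcal K$, and so $X-x\subset\mathcal K$. In view of (9), there is a pair $(u',\sigma')$, admissible in the definition of $\mathcal K$, with

$$D_x\Phi\,d+D_{(u,\sigma)}\Phi\,(u',\sigma')=0. \tag{10}$$

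It remains to realize such a direction on the sphere $Y$. With $(u^\circ,\sigma^\circ)$ from (7), put

$$(\hat u,\hat\sigma):=\tfrac12(u+u^\circ,\sigma+\sigma^\circ)+\Lambda^{-1}(u',\sigma').$$

For large $\Lambda$, we have $\hat\sigma\ge0$ and $\|\hat u\|^2+\sum_j\hat\sigma_j<\bar R^2$. Define

$$(u(t),\sigma(t)):=(u,\sigma)+\Lambda t^2(\hat u-u,\hat\sigma-\sigma).$$

The map $\Phi(x,\cdot,\cdot)$ is affine and vanishes at both $(u,\sigma)$ and $(u^\circ,\sigma^\circ)$. Together with (10), this yields

$$\Phi(x+t^2d,u(t),\sigma(t))=O(t^4).$$

Each of the functions $\sigma_j(t)$ and $\bar R^2-\|u(t)\|^2-\sum_j\sigma_j(t)$ is positive at $t=0$, or is identically zero, or has the form $t^2(\beta+O(t^2))$ with $\beta>0$. For the last function, this follows from concavity in $(u,\sigma)$ and the strict inequality at $(\hat u,\hat\sigma)$. All of them therefore have smooth square roots $\zeta_j(t)$ and $w(t)$ near $t=0$ with the prescribed initial values.

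Lemma 2.4(ii) gives $d\in\mathcal A(x,u,\zeta,w)$. By Lemma 2.1(ii), we may pass to a connected component of $M$. The proof is complete. □

*Remark 4.1* In the base polytope of a matroid on $m$ elements, adjacent vertices are bases that differ by one exchange [23]. Hence $\Delta\le m^2/4$, and Theorem 4.2 gives $\kappa^*\le m^2/4+m$.

Some of these polytopes have only exponentially large linear extended formulations. Rothvoß [24] proved this for independence polytopes, and it transfers to the base polytope $X$ because the independence polytope is $\{x:0\le x\le x'\text{ for some }x'\in X\}$. Together with Example 3.3, this shows that the dimension of benign parametrizations and the size of linear extended formulations can each be superpolynomial in the other.

## 5 Conclusions

For compact convex cone reducible feasible sets, a parametrization that makes the second-order test global exists exactly when all normal cones are spectrahedral. Whenever one exists, there is also one satisfying the generalized representation (2). For polytopes, the least dimension equals the largest vertex degree up to a factor of two. The upper bounds concern dimension only. We do not claim that the manifolds have short descriptions or that they lead to efficient algorithms.

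Two questions remain open. The first is whether $\kappa^*(X)=\Delta$ for every polytope. The second is whether spectrahedral normal cones suffice for a compact benign $C^2$ parametrization of every compact convex semialgebraic set, without cone reducibility.

## References

1. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35**, 380–429 (1993)
2. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
3. Yang, X.Q.: Second-order global optimality conditions for convex composite optimization. Math. Program. **81**, 327–347 (1998)
4. Burachik, R.S., Yang, X.Q., Zhou, Y.Y.: Existence of augmented Lagrange multipliers for semi-infinite programming problems. J. Optim. Theory Appl. **173**, 471–503 (2017)
5. Ding, L., Wright, S.J.: On squared-variable formulations. arXiv:2310.01784 (2023)
6. Burer, S., Monteiro, R.D.C.: Local minima and convergence in low-rank semidefinite programming. Math. Program. **103**, 427–444 (2005)
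7. Boumal, N., Voroninski, V., Bandeira, A.S.: Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. Commun. Pure Appl. Math. **73**, 581–608 (2020)
8. Legat, B., Yuan, C., Parrilo, P.A.: Low-rank univariate sum of squares has no spurious local minima. SIAM J. Optim. **33**, 2041–2061 (2023)
9. Levin, E., Kileel, J., Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. Math. Program. **209**, 63–111 (2025)
10. Kuiper, N.H.: Minimal total absolute curvature for immersions. Invent. Math. **10**, 209–238 (1970)
11. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
12. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
13. Kaibel, V., Walter, M.: Simple extensions of polytopes. Math. Program. **154**, 381–406 (2015)
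14. Hanson, M.A.: On sufficiency of the Kuhn–Tucker conditions. J. Math. Anal. Appl. **80**, 545–550 (1981)
15. Ramana, M., Goldman, A.J.: Some geometric results in semidefinite programming. J. Glob. Optim. **7**, 33–50 (1995)
16. Hirsch, M.W.: Differential Topology. Springer, New York (1976)
17. Helton, J.W., Vinnikov, V.: Linear matrix inequality representation of sets. Commun. Pure Appl. Math. **60**, 654–674 (2007)
18. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
19. Balinski, M.L., Russakoff, A.: On the assignment polytope. SIAM Rev. **16**, 516–525 (1974)
20. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
21. Babson, E., Kozlov, D.N.: Complexes of graph homomorphisms. Isr. J. Math. **152**, 285–312 (2006)
22. Björner, A.: Topological methods. In: Handbook of Combinatorics, vol. 2, pp. 1819–1872. Elsevier, Amsterdam (1995)
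23. Gelfand, I.M., Goresky, R.M., MacPherson, R.D., Serganova, V.V.: Combinatorial geometries, convex polyhedra, and Schubert cells. Adv. Math. **63**, 301–316 (1987)
24. Rothvoß, T.: Some 0/1 polytopes need exponential size extended formulations. Math. Program. **142**, 255–268 (2013)
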